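# Fan Minors and the Gromov–Hausdorff Approximation of Metric Spaces by Reeb Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chazal and Sun proved that a geodesic space within Gromov–Hausdorff distance $\varepsilon$ of a metric graph is approximated by the Reeb graph of a distance function. The known error bounds grow with a first Betti number. We show that the error is governed by a smaller invariant, the size $\varphi$ of the largest fan in the graph: it is less than $6\varphi\varepsilon$, and this order is attained for every topological graph. We then remove the metric hypothesis. The error is $O(\varphi K)$ as soon as the space can be cut, along the pattern of the graph, into pieces of diameter at most $K$. As an application, every compact geodesic space $X$ with finite Reeb graph $G$ satisfies the optimal estimate $d_{GH}(X,G)=O\big(\sqrt{(\beta_1(G)+1)\,\mathrm{area}(X)}\big)$.

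## 1 Introduction

**Motivation.** The Reeb graph of the distance to a base point is a simple way to summarize a filamentary space $X$ by a metric graph $G$. Its accuracy is the subject of the main theorem of Chazal and Sun [5] (see also [4]): if $d_{GH}(X,G')<\varepsilon$ for a finite metric graph $G'$, then
$$d_{GH}(X,G)<(\beta_1(G)+1)\,(17+8N_{G'}(8\varepsilon))\,\varepsilon, \tag{1}$$
where $N_{G'}(t)$ counts the edges of $G'$ of length at most $t$. Mémoli and Okutan [12, Theorem 1.2] replaced the factor in front of $\varepsilon$ by $16\max(\beta_1(X),\beta_1(G'))+12$.

These guarantees leave two questions open. They deteriorate with every cycle of the network, and one would like to know which networks really cause a large error. They also assume that some graph already reproduces all the distances of $X$ up to a small additive error, and one would like to assume only that $X$ is thin.

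**Contribution.** We answer both questions. A *fan* is a path together with one further vertex adjacent to all its vertices. The *fan number* $\varphi(H)$ measures the largest fan in a topological graph $H$ (Definition 2.1). It is at most $\beta_1(H)+1$ and is often far smaller. It is at most $2$ for every cactus, and $O(\sqrt{\beta_1})$ for complete graphs. The *width* $w_H(X)$ is the infimum of the $K$ such that $X$ can be covered by sets of diameter at most $K$ arranged along $H$ (Definition 2.3). It involves no metric on $H$.

**Theorems 3.2, 3.5 and 3.9.** *Let $X$ be a compact geodesic space and let $r\in X$ be such that the Reeb graph $G$ of $d_X(r,\cdot)$ is finite.*

1. *If $d_{GH}(X,G')<\varepsilon$ for a finite metric graph $G'$, then $d_{GH}(X,G)<6\,\varphi(G')\,\varepsilon$.*
2. *For every finite topological graph $H$,*
$$d_{GH}(X,G)\le (6\varphi(H)-4)\,w_H(X).$$
3. *For each topological graph, both factors are optimal up to a universal constant.*

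Thus a family of graphs admits a uniform guarantee if and only if its fan numbers are bounded. In the parameters of (1), the first statement turns the product into a sum (Corollary 3.4).

The second statement is our main result. Since $w_{G'}(X)\le4\,d_{GH}(X,G')$, it contains the first up to a constant. It also applies when $X$ is only quasi-isometric to a graph, or only has a continuous map to a graph with small fibers. Both upper bounds extend to the $\alpha$-Reeb graphs computed in [5].

We give two applications. Theorem 4.1 is the optimal bound on $d_{GH}(X,G)$ in terms of area. Theorem 4.2 shows that a subgraph of $H$ itself can be given edge lengths that approximate $X$ within $O(\varphi(H)K)$.

**Related work.** For the first statement we transfer paths through a correspondence and cut them into monotone pieces, as in [5, 12]. Fences in the order defined by a distance function were used in [13]. For closed surfaces, Zinov'ev [17] obtained a graph approximation with error $O((\beta_1+1)^{3/2}\sqrt{\mathrm{area}})$; see [14, 10] for extensions. Theorem 4.1 has exponent $1/2$ in place of $3/2$.

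Our notion of width adapts the graph-decompositions of [8, 1]. Coarse similarity to a graph is known to give an additive approximation for trees [6, 11, 2], for cacti [16] and for graphs of bounded path-width [15]. In general this cannot be achieved by changing edge lengths [7].

The work closest to the second statement is that of Chakraborty and Vaxès [3]. They consider a graph $X$ with a "nicely rooted" partition over $H$ into parts of diameter at most $K$. Assuming that $X$ and all subdivisions of $H$ have strong isometric path complexity at most $k$, they construct an approximating graph with additive error $33Kk^2$. Their Lemma 19 shows that this assumption bounds what we call the fan number, and the idea of using that quantity to control geodesics issued from the root appears there. We need neither the condition on the partition nor the condition on $X$, and our error is linear in $\varphi$. The main new ingredient is Lemma 3.7.

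Section 2 introduces the two invariants. The approximation theorems and their tightness are proved in Section 3, and the applications in Section 4.

## 2 Preliminaries: correspondences, fan number and width

A *$\delta$-correspondence* between compact metric spaces $X$ and $Y$ is a set $C\subset X\times Y$ that projects onto both factors and satisfies $|d_X(x,x')-d_Y(y,y')|\le\delta$ for all $(x,y),(x',y')\in C$. We call $x$ and $y$ *partners* if $(x,y)\in C$. The distance $d_{GH}(X,Y)$ is half the infimum of the possible $\delta$. Graphs are finite and connected and are identified with their geometric realizations.

We use the following *chain principle*. Suppose that, for a symmetric relation on $[0,1]$, each $t$ is related to all points of some neighborhood of $t$. Then there is a finite increasing sequence from $0$ to $1$ whose consecutive terms are related. Indeed, the supremum of the points reachable from $0$ is reachable and must equal $1$.

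**Definition 2.1.** The *fan number* $\varphi(H)$ is the least integer $n\ge1$ such that, for every arc $A\subset H$ (possibly a point) and every component $U$ of $H\setminus A$, the set $\partial U=\overline U\cap A$ has at most $n$ points.

Contracting $U$ to a vertex produces a fan, which explains the name. The fan number is invariant under subdivision. It does not increase on passing to a connected subgraph $H'$, since each component of $H'\setminus A$ lies in a component of $H\setminus A$.

**Lemma 2.2.** *We have $\varphi(H)\le\beta_1(H)+1$. Moreover $\varphi(H)\le b+2$, where $b$ is the number of points of degree at least $3$ in the union of the cycles of $H$.*

*Proof.* Suppose that $|\partial U|=n\ge2$. Take a tree in $\overline U$ whose leaves are the points of $\partial U$, and add the subarc of $A$ between the two extreme points of $\partial U$. This subgraph has first Betti number $n-1$. It is a union of cycles, and the other $n-2$ points of $\partial U$ have degree $3$ in it. ∎

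The subgraph in this proof has no cut point, so both bounds can be applied block by block. In particular cacti have $\varphi\le2$.

**Definition 2.3.** A *decomposition of $X$ over $H$ of width at most $K$* is a family of closed, possibly empty sets $X_v\subset X$, called *bags* and indexed by the vertices of $H$, such that:

- every bag has diameter at most $K$;
- for every $x\in X$, the vertices $v$ with $x\in X_v$ induce a nonempty connected subgraph $H_x$.

We write $w_H(X)$ for the infimum of such $K$ over all subdivisions of $H$.

**Lemma 2.4.** *Let $X$ be a compact metric space.*

1. *If a continuous map $X\to H$ has fibers of diameter at most $K$, then $w_H(X)\le K$.*
2. *If a map $\psi$ from $X$ to a metric graph $G'$ satisfies*
$$\lambda^{-1}d_X(x,y)-c\le d_{G'}(\psi(x),\psi(y))\le\lambda d_X(x,y)+c$$
*for all $x,y$, then $w_{G'}(X)\le2\lambda c$. In particular $w_{G'}(X)\le4\,d_{GH}(X,G')$.*

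*Proof.* Let $\eta>0$. In the first case, subdivide $H$ and let $X_v$ be the preimage of the union of the closed half-edges at $v$. Each $H_x$ is a vertex or an edge. By compactness, the bags have diameter at most $K+\eta$ if the subdivision is fine enough.

In the second case, cover $X$ by finitely many closed balls $B_i$ of radius $\eta$ and centers $x_i$. Let $T_i$ be the closed ball of radius $c/2+\lambda\eta$ around $\psi(x_i)$. Subdivide $G'$ so that the $T_i$ are subgraphs, and put $X_v=\bigcup\{B_i:v\in T_i\}$. The $T_i$ with $x\in B_i$ are connected and meet pairwise, so this is a decomposition. Its width is at most $\lambda(2c+2\lambda\eta)+2\eta$. Finally, a $\delta$-correspondence gives a map $\psi$ with $\lambda=1$ and $c=\delta$. ∎

**Lemma 2.5.** *Fix a decomposition over $H$, a path $\gamma:[0,1]\to X$, and vertices $u\in H_{\gamma(0)}$ and $u'\in H_{\gamma(1)}$. There are a simple path $u=v_1,\dots,v_m=u'$ in $H$ and times $0=t_0\le\dots\le t_m=1$ such that $\gamma(t_{i-1}),\gamma(t_i)\in X_{v_i}$ for all $i$.*

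*Proof.* There are finitely many bags and they are closed, so $H_{\gamma(t')}\subset H_{\gamma(t)}$ for $t'$ near $t$. By the chain principle there is a sequence of times whose consecutive images share a bag. At each of these times $t$, connect the preceding and the following vertex by a walk in $H_{\gamma(t)}$, repeating the time $t$ as needed. Do the same at the two ends with $u$ and $u'$.

This gives a walk with the required times. Whenever $v_i=v_j$ with $i<j$, delete $v_{i+1},\dots,v_j$ and $t_i,\dots,t_{j-1}$. ∎

## 3 Approximation of geodesic spaces by Reeb-type graphs

From now on $X$ is a compact geodesic space, $r\in X$, and $d=d_X(r,\cdot)$.

### 3.1 Reeb graphs, $\alpha$-Reeb graphs and routes

We use the definitions of [5]. The *Reeb graph* is the quotient of $X$ by the path components of the level sets of $d$. For the *$\alpha$-Reeb graph*, one covers the range of $d$ by open intervals $I$ of length at most $\alpha$. One then identifies points that have the same value of $d$ and lie in one path component of some $d^{-1}(I)$, and takes the transitive closure.

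We write $\pi:X\to G$ for either quotient, with $\alpha=0$ for the Reeb graph. As in [5], we always assume that $G$ is a finite graph. We have $d=d_*\circ\pi$, where $d_*$ is strictly monotone on each edge, and length in $G$ is measured by the variation of $d_*$. The map $\pi$ is $1$-Lipschitz [5, Section 3.2]. Hence
$$d_{GH}(X,G)\le\tfrac12\sup_{x,y}\big(d_X(x,y)-d_G(\pi(x),\pi(y))\big). \tag{2}$$

A *$\tau$-route* from $x$ to $y$ is a pair $(\gamma,h)$, where $\gamma:[0,1]\to X$ is a path from $x$ to $y$ and $h:[0,1]\to\mathbb R$ is continuous, with
$$|h-d\circ\gamma|\le\tau,\qquad h(0)=d(x),\qquad h(1)=d(y).$$
Let $\rho_\tau(x,y)$ be the infimum of the total variation $\operatorname{Var}h$ over these routes. It is a pseudometric, and $\rho_\tau\le d_X$.

**Lemma 3.1.** *For $\tau>\alpha$ we have $\rho_\tau(x,y)\le d_G(\pi(x),\pi(y))$.*

*Proof.* Two points of a fiber of $\pi$ are joined by a path on which $d$ stays within $\alpha$ of their common value. Taking $h$ constant shows that $\rho_\tau$ vanishes on fibers, so it descends to $G$.

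Fix $q\in G$. By compactness, for every $q'$ close enough to $q$, the fibers of $q$ and $q'$ are joined by a path of length at most $\tau$. Taking $h$ affine along it gives $\rho_\tau(q,q')\le|d_*(q)-d_*(q')|\le d_G(q,q')$. Now apply the chain principle along a shortest path of $G$ and sum. ∎

### 3.2 Bounding the distance when $X$ is close to a metric graph

**Theorem 3.2.** *If $d_{GH}(X,G')<\varepsilon$ and $\varphi=\varphi(G')$, then*
$$d_{GH}(X,G)<6\varphi\varepsilon+(2\varphi-1)\alpha .$$

The proof rests on one lemma about metric graphs. Fix $r'\in G'$, put $d'=d_{G'}(r',\cdot)$, and write $u\preceq v$ if $d_{G'}(u,v)=d'(v)-d'(u)$. This is a partial order with least element $r'$. If $u\preceq v$, every point $z$ of a shortest path from $u$ to $v$ satisfies $u\preceq z\preceq v$.

**Lemma 3.3.** *For every path $\sigma:[0,1]\to G'$ there are times $0=t_0<\dots<t_m=1$, with $m\le2\varphi(G')$, such that*
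$$d_{G'}(\sigma(0),\sigma(1))\le\sum_{i=1}^m|d'(\sigma(t_i))-d'(\sigma(t_{i-1}))| .$$

*Proof.* The function $d'$ is piecewise affine with slopes $\pm1$, so each point is comparable to all nearby points. The chain principle gives times whose consecutive images are comparable, and any such times satisfy the inequality. Choose them with $m$ minimal. We may assume $m\ge3$.

By minimality, nonconsecutive terms are incomparable. By transitivity, the sequence therefore goes alternately up and down. Call its locally minimal terms *valleys* and list them as $w_1,\dots,w_n$. Then $n\ge m/2$, and so $n\ge 2$. Let $z_i$ be the term between $w_i$ and $w_{i+1}$. The valleys are pairwise incomparable, and the only valleys below $z_i$ are $w_i$ and $w_{i+1}$.

Let $W_i$ be the union of a shortest path from $w_i$ to $z_i$ and one from $w_{i+1}$ to $z_i$. Every point of $W_i$ lies below $z_i$ and above some valley. Choose an arc $A\subset\bigcup W_i$ from $w_1$ to $w_n$. Put $a_1=w_1$ and $a_n=w_n$. For $1<j<n$, connectedness of $A$ gives a point
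$$a_j\in A\cap\bigcup_{i<j}W_i\cap\bigcup_{i\ge j}W_i .$$
For every $j$, no valley other than $w_j$ can lie below $a_j$.

The point $r'$ is not on $A$, since otherwise it would be a valley comparable to the others. Let $U$ be its component in $G'\setminus A$. Let $b_j\in\partial U$ be the first point of $A$ on a shortest path from $r'$ to $a_j$. Some valley lies below $b_j$, and $b_j\preceq a_j$. So $w_j$ is the unique valley below $b_j$. The $b_j$ are therefore distinct, and $m\le2n\le2\varphi(G')$. ∎

*Proof of Theorem 3.2.* Fix a $\delta$-correspondence with $\delta<2\varepsilon$, and let $r'$ be a partner of $r$. Let $(\gamma,h)$ be a $\tau$-route from $x$ to $y$. Cut $\gamma$ into subpaths of diameter at most $\eta$, choose partners of the cut points, and join them by shortest paths on the same time intervals. This defines a path $\sigma$ in $G'$ whose pieces have length at most $\delta+\eta$.

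Each point of a piece is within $(\delta+\eta)/2$ of one of its ends. Hence
$$|d'\circ\sigma-h|\le\tfrac32(\delta+\eta)+\tau,$$
and at times $0$ and $1$ the left side is at most $\delta$. Lemma 3.3 uses at most $2\varphi-1$ interior times, each appearing in two terms. Thus
$$d_X(x,y)\le\delta+\operatorname{Var}h+2\delta+(2\varphi-1)(3\delta+3\eta+2\tau).$$
It follows that $d_X\le\rho_\tau+6\varphi\delta+(4\varphi-2)\tau$. Lemma 3.1 and (2), with $\tau\downarrow\alpha$, give
$$d_{GH}(X,G)\le3\varphi\delta+(2\varphi-1)\alpha. \tag{3}$$
∎

The bound can also be expressed in the parameters of (1).

**Corollary 3.4.** *Let $G$ be the Reeb graph. If there is a $\delta$-correspondence between $X$ and $G'$ with $\delta>0$, then*
$$d_{GH}(X,G)\le3\big(\beta_1(G)+N_{G'}(8\delta)+2\big)\delta .$$

The proof of (1) in [5] starts from such a correspondence with $\delta=\varepsilon$. The hypothesis $d_{GH}(X,G')<\varepsilon$ itself provides one with $\delta=2\varepsilon$.

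*Proof.* Call an edge *long* if its length exceeds $8\delta$ and its interior avoids $r'$. Each long edge $e$ contains an open segment $J$ of length $|J|>4\delta$ on which $d'$ is monotone. Let $c$ be the value of $d'$ at the midpoint of $J$. Choose $0<\eta<\delta/2$ with $4\delta+3\eta<|J|$ for all long edges. A path leaving $J$ passes through an end of $J$, so
$$|d'(u)-c|+d_{G'}(u,u')+|d'(u')-c|\ge|J|\qquad(u\in J,\ u'\notin J). \tag{4}$$

Let $\Sigma=d^{-1}[c-\eta,c+\eta]$, and let $T$ be the set of points of $\Sigma$ having a partner in $J$. By (4), a point of $\Sigma$ within $\eta$ of a point of $T$ has all its partners in $J$. So $T$ is open and closed in $\Sigma$. Define $\theta_e:X\to\mathbb R/\mathbb Z$ as $(d-c+\eta)/(2\eta)$ on $T$ and $0$ elsewhere. This map is continuous and factors through $G$.

Given a simple cycle of $G'$, sample points $y_i$ along it at spacing at most $\eta$. Join partners $x_i$ of these points by shortest paths. Cut the resulting loop at the midpoints of these paths into portions $P_i\ni x_i$. If $z\in P_i\cap\Sigma$ has partner $y$, the left side of (4) for the pair $y,y_i$ is at most $4\delta+3\eta$. Thus $z\in T$ exactly when $y_i\in J$.

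If the cycle contains $e$, the portions with $y_i\in J$ form a path with one end below $\Sigma$ and one end above it. So $\theta_e$ has degree $\pm1$ on the loop, according to the direction in which $e$ is crossed. If the cycle does not contain $e$, the degree is $0$.

The maps $\theta_e$ therefore define a homomorphism on $H_1(G)$ whose image contains the projection of the cycle group of $G'$ to the long edges. Hence $\beta_1(G)\ge\beta_1(G')-N_{G'}(8\delta)-1$. Conclude with Lemma 2.2 and (3). ∎

### 3.3 Bounding the distance by the width

**Theorem 3.5.** *For every finite graph $H$ and all $x,y\in X$,*
$$0\le d_X(x,y)-d_G(\pi(x),\pi(y))\le(12\varphi(H)-8)\,(w_H(X)+2\alpha).$$
*In particular $d_{GH}(X,G)\le(6\varphi(H)-4)(w_H(X)+2\alpha)$.*

There is now no reference metric. The order $\preceq$ is available only up to errors, and these accumulate when transitivity is used. We proceed differently: we find a small set of points on a nearly optimal route through which all the others are reached from $r$, and we show that each of them accounts for a bounded amount of error.

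Fix a decomposition over $H$ of width at most $K$.

**Lemma 3.6.** *In the situation of Lemma 2.5, put $p_i=\gamma(t_i)$. There is a set $B\subset\{0,\dots,m\}$ with $|B|\le\varphi(H)$ such that every index $i$ has some $b\in B$ with*
$$d_X(p_i,p_b)\le d(p_i)-d(p_b)+2K .$$

*Proof.* We find $B$ such that a shortest path from $r$ to any $p_i$ meets a bag $X_{v_b}$ with $b\in B$. If $r\in X_{v_b}$ for some $b$, take $B=\{b\}$.

Otherwise let $A$ be the arc $v_1\cdots v_m$, and fix a vertex $u\in H_r$. Let $U$ be the component of $u$ in $H\setminus A$, and take $B=\{b:v_b\in\partial U\}$. Apply Lemma 2.5 to a shortest path from $r$ to $p_i$. It gives a path in $H$ from $u$ to $A$, all of whose bags meet that shortest path. Its first vertex on $A$ lies in $\partial U$.

In both cases, let $z\in X_{v_b}$ lie on the shortest path. Then $d_X(z,p_b)\le K$ and $d_X(p_i,z)=d(p_i)-d(z)\le d(p_i)-d(p_b)+K$. ∎

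**Lemma 3.7.** *Let $\mu$ be a metric on $\{0,\dots,m\}$. Let $h_0,\dots,h_m$ and $0=\ell_0\le\dots\le\ell_m$ be real numbers, let $\kappa>0$, and let $B$ be a set of $n$ indices. Assume that:*

*(a) $|h_j-h_i|\le\ell_j-\ell_i\le\mu(i,j)$ for $i\le j$;*

*(b) $\mu(i-1,i)\le\kappa$ for $1\le i\le m$;*

*(c) every index $i$ has some $b(i)\in B$ with $\mu(i,b(i))\le h_i-h_{b(i)}+2\kappa$.*

*Then $\mu(0,m)\le\ell_m+(12n-8)\kappa$.*

*Proof.* For $i\le j$, define the rise and the fall by
$$R(i,j)=\ell_j-\ell_i+(h_j-h_i),\qquad F(i,j)=\ell_j-\ell_i-(h_j-h_i).$$
Both are nonnegative and additive over adjacent intervals, hence monotone under inclusion of intervals. Put $D(i)=\mu(0,i)-\ell_i$. For $i\le j$ the triangle inequality gives
$$|D(j)-D(i)+\ell_j-\ell_i|\le\mu(i,j).$$
So consecutive values of $D$ differ by at most $2\kappa$. Together with (a) and (c), it also gives the following for $b=b(i)$:
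$$b\ge i:\qquad R(i,b)\le2\kappa,\qquad -2\kappa\le D(i)-D(b)\le F(i,b)+2\kappa; \tag{5}$$
$$b\le i:\qquad F(b,i)\le2\kappa,\qquad -2\kappa\le D(b)-D(i)\le R(b,i)+2\kappa. \tag{6}$$

Suppose that $D(m)>(12n-8)\kappa$. Then the interval $(2\kappa,D(m)-2\kappa)$ has length greater than $12(n-1)\kappa$. By (5) and (6), $D(b(0))\le2\kappa$ and $D(b(m))\ge D(m)-2\kappa$. So $n\ge2$, and the interval contains at most $n-2$ elements of $D(B)$. It therefore contains a segment $[z-6\kappa,z+6\kappa]$ disjoint from $D(B)$.

Call an index $i$ *low*, *middle* or *high* according as $D(i)$ lies below, in, or above $[z,z+2\kappa]$. The index $0$ is low and $m$ is high. Between a low index and a high one, in either order, there is a middle one. A middle index $i$ is not in $B$, so it is of one of two kinds.

- It is *forward* if $b(i)>i$. Then (5) gives $D(b(i))\le z+4\kappa$, hence $D(b(i))<z-6\kappa$. So $b(i)$ is low, and (5) gives $F(i,b(i))>4\kappa$.
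- It is *backward* if $b(i)<i$. Then (6) gives $D(b(i))\ge z-2\kappa$, hence $D(b(i))>z+6\kappa$. So $b(i)$ is high, and (6) gives $R(b(i),i)>2\kappa$.

The first middle index is preceded only by low indices, so it is forward. Let $i$ be the last forward middle index and put $b=b(i)$, which is low. Let $k$ be the last middle index before $b$, and let $j$ be the first one after $b$. Thus $i\le k<b<j$, and all indices strictly between $k$ and $j$ are low.

The index $j$ is backward and $b(j)$ is high, so $b(j)<k$. Hence $F(k,b)\le F(b(j),j)\le2\kappa$. Since $F(i,b)>4\kappa$, we obtain
$$F(i,k)>2\kappa .$$
In particular $k>i$, so $k$ is backward. If $b(k)\le i$, then $F(i,k)\le F(b(k),k)\le2\kappa$, a contradiction. If $b(k)>i$, then $2\kappa<R(b(k),k)\le R(i,b)\le2\kappa$, again a contradiction. ∎

**Lemma 3.8.** *For every $\tau\ge0$ we have $d_X\le\rho_\tau+(12\varphi(H)-8)(K+2\tau)$.*

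*Proof.* Let $\eta>0$, and take a $\tau$-route $(\gamma,h)$ from $x$ to $y$ with $\operatorname{Var}h\le\rho_\tau(x,y)+\eta$. Let $\ell(t)$ be the variation of $h$ on $[0,t]$.

The part of the route between times $s\le t$ can be replaced as follows. Wait at $\gamma(s)$ while $h$ moves to $d(\gamma(s))$. Follow a shortest path to $\gamma(t)$ with $h=d$. Wait there while $h$ moves to its original value $h(t)$. Since the route was nearly optimal,
$$\ell(t)-\ell(s)\le d_X(\gamma(s),\gamma(t))+2\tau+\eta. \tag{7}$$

Take $t_i$, $p_i$ and $B$ from Lemmas 2.5 and 3.6. Set $h_i=h(t_i)$, $\ell_i=\ell(t_i)$, $\kappa=K+2\tau+\eta$, and
$$\mu(i,j)=d_X(p_i,p_j)+2\tau+\eta\qquad(i\ne j).$$
Condition (a) of Lemma 3.7 follows from (7). Condition (b) holds because $p_{i-1}$ and $p_i$ share a bag. Condition (c) follows from Lemma 3.6 and $|h_i-d(p_i)|\le\tau$. Therefore
$$d_X(x,y)\le\rho_\tau(x,y)+\eta+(12\varphi(H)-8)\kappa .$$
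Let $\eta\to0$. ∎

*Proof of Theorem 3.5.* Combine Lemmas 3.1 and 3.8. Let $\tau\downarrow\alpha$, and let $K\downarrow w_H(X)$ using subdivisions of $H$, which have the same fan number. The last assertion follows from (2). ∎

### 3.4 Tightness for every graph

Let $c(H)$ be the least constant such that $d_{GH}(X,G)\le c(H)\,d_{GH}(X,G')$ for all metric graphs $G'$ homeomorphic to $H$ and all $(X,r)$ with finite Reeb graph $G$.

**Theorem 3.9.** *For every finite graph $H$,*
$$\tfrac1{10}\varphi(H)\le\max\{\tfrac12,\ \varphi(H)-5\}\le c(H)\le6\varphi(H).$$
*By Lemma 2.4, the factor $6\varphi(H)-4$ in Theorem 3.5 therefore cannot be lowered below $\varphi(H)/40$.*

*Proof.* The upper bound is Theorem 3.2. For the bound $1/2$, let $X$ be the Euclidean unit disc with $r$ its center. Then $G=[0,1]$, and comparing diameters gives $d_{GH}(X,G)\ge1/2$. On the other hand $d_{GH}(X,G')\to1$ as $G'$ shrinks to a point.

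Assume now that $n=\varphi(H)\ge6$, and let $A$ and $U$ attain this value.

*The graph.* Subdivide $H$ so that $A$ is a subgraph and no other edge has both ends on $A$. The vertices in $U$ then induce a connected subgraph. Split the vertices of $A$ into $n$ consecutive groups, each containing one point of $\partial U$. Extend these $n+1$ sets to a partition of all the vertices into connected sets, and collapse each set together with its internal edges.

We obtain a multigraph $H_0$ on vertices $r,v_1,\dots,v_n$. In it we can select *spokes* $rv_i$ and a *rim* $v_1v_2\cdots v_n$. Give the rim edges length $1$ and all other edges length $L=30n$. Giving very small lengths to the collapsed edges shows that $H_0$ is a Gromov–Hausdorff limit of metric graphs homeomorphic to $H$.

*The space.* Equip the chain of triangles
$$\Delta=\{(s,t):1\le s\le n,\ \operatorname{dist}(s,\mathbb Z)\le t\le\tfrac12\}$$
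with the length metric of the $\ell^\infty$ norm. Glue its lower boundary to the rim, with $(i,0)=v_i$, and call the result $X$. Vertical projection onto the lower boundary is $1$-Lipschitz, so $H_0$ is isometrically embedded in $X$. Every point of $\Delta$ is joined to the lower boundary by a diagonal segment of length at most $1/4$. Hence $d_{GH}(X,H_0)\le1/4$.

On $\Delta$ we have $d(s,t)=L+t$. So $G$ is obtained from $H_0$ by replacing the rim with a star having $n$ edges of length $1/2$. Collapsing this star gives a graph $G_0$ with all edges of length $L$, and $d_{GH}(G,G_0)\le1/2$.

*The distance.* Suppose that there is a $\delta$-correspondence between $X$ and $G_0$ with $\delta<(n-3)/2$. Let $x_1,\dots,x_4$ lie on the spokes of $v_1,v_2,v_{n-1},v_n$, at distance $n$ from the rim. Two such points, on the spokes of $v_i$ and $v_j$, are at distance $2n+|i-j|$. Their partners $y_1,\dots,y_4$ have mutual distances less than $7n/2$. So they lie in a subset of $G_0$ isometric to a star or a segment.

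Every triangle inequality among three of the $x_i$ has slack at least $2n>3\delta$. Hence no $y_i$ lies between two others, and the four points lie on distinct branches of a star. It follows that
$$d_{G_0}(y_1,y_2)+d_{G_0}(y_3,y_4)=d_{G_0}(y_1,y_3)+d_{G_0}(y_2,y_4).$$
The corresponding sums in $X$ differ by $2n-6>4\delta$, a contradiction.

Thus $d_{GH}(X,G_0)\ge(n-3)/4$ and $d_{GH}(X,G)\ge(n-5)/4$. This gives $c(H)\ge n-5$. ∎

## 4 Applications

### 4.1 Bounding the distance by the area

Let $\mathcal H^k$ be the Hausdorff measure defined by the sums $\sum(\operatorname{diam}U_i)^k$. On a Riemannian surface, $\mathcal H^2$ is $4/\pi$ times the area. With this normalization, Eilenberg's inequality [9, 2.10.25] states that the upper integral of $t\mapsto\mathcal H^1(d^{-1}(t))$ is at most $\mathcal H^2(X)$.

**Theorem 4.1.** *Let $X$ be a compact geodesic space with finite Reeb graph $G$. Then*
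$$d_{GH}(X,G)\le410\sqrt{(\beta_1(G)+1)\,\mathcal H^2(X)} .$$
*The order of growth in $\beta_1(G)$ is optimal.*

Recall that $\beta_1(G)\le\beta_1(X)$ [10, Theorem 3.1]. The graph $H$ constructed below may contain large cliques, so it matters that Theorem 3.5 involves $\varphi(H)$ and not $\beta_1(H)$.

*Proof.* Put $\beta=\beta_1(G)$ and $a=\mathcal H^2(X)$, which we may assume finite. Let $s>0$. By averaging, there is $u\in(0,s)$ such that the levels $u+js$, $j\ge0$, contain no vertex of $G$ and have total $\mathcal H^1$-measure at most $a/s$ in $X$. Call the points of $G$ at these levels *cuts*.

For each cut $q$, let $V_q$ be a maximal subset of $\pi^{-1}(q)$ with mutual distances greater than $s$. The balls of radius $s/2$ around its points are disjoint. If $|V_q|\ge2$, each of them meets the connected set $\pi^{-1}(q)$ in a set of $\mathcal H^1$-measure at least $s/2$. Hence
$$\sum_q(|V_q|-1)\le2a/s^2 .$$

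Call *pieces* the closures of the components of $G$ minus the cuts. Each cut is at the top of one piece and at the bottom of another, and
$$\#\text{cuts}-\#\text{pieces}+1\le\beta .$$
For the piece $S$ containing $\pi(r)$, put $V_S=\{r\}$. For any other piece $S$, let $V_S$ be the union of the $V_q$ over its bottom cuts. Descending along a shortest path to $r$ shows that every point of $\pi^{-1}(S)$ is within $2s$ of $V_S$. The two displayed inequalities give $\sum_S(|V_S|-1)\le\beta+2a/s^2$.

Define a graph $H$ on $\bigcup V_S$ as follows. Make each $V_S$ a clique. If $v\in V_q$ and $q$ is at the top of $S$, join $v$ to one *parent* in $V_S$ at distance at most $2s$. For $v\in V_S$, let $X_v$ be the set of points of $\pi^{-1}(S)$ within $3s$ of $v$.

If $\pi(x)$ is not a cut, then $H_x$ is a nonempty clique. If $\pi(x)$ is a cut $q$, the vertices of $H_x$ form two cliques. These are connected by the edge from a point of $V_q$ within $s$ of $x$ to its parent. So $w_H(X)\le6s$.

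The parent edges form a spanning tree of $H$. All other edges have their ends in the union $Z$ of the sets $V_S$ with $|V_S|\ge2$, and $|Z|\le2(\beta+2a/s^2)$. Every cycle lies in the union of these other edges and the smallest subtree containing $Z$. This union has at most $2|Z|$ points of degree at least $3$. By Lemma 2.2, $\varphi(H)\le4\beta+8a/s^2+2$. Theorem 3.5 now gives
$$d_{GH}(X,G)\le144(\beta+1)s+288\,a/s .$$
The infimum over $s$ is $288\sqrt{2(\beta+1)a}$.

For optimality, use the construction of Theorem 3.9 with $H_0$ consisting only of the rim and the spokes. Then $\beta_1(G)=n-1$ and $\mathcal H^2(X)\le n$, while $d_{GH}(X,G)\ge(n-5)/4$. ∎

### 4.2 Choosing edge lengths on a given graph

The edge lengths in the next proof are differences of distances to the root, as in [3].

**Theorem 4.2.** *If a compact geodesic space $X$ has a decomposition over $H$ of width at most $K$, where $K>0$, then some connected subgraph $H'\subset H$ has edge lengths for which $d_{GH}(X,H')\le18\varphi(H)K$.*

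*Proof.* Write $\varphi=\varphi(H)$, and let $H'=\bigcup_xH_x$. It is connected by Lemma 2.5, and $\varphi(H')\le\varphi$. Put $g(v)=\min_{X_v}d$ and extend $g$ affinely to the edges. Then
$$d(x)-K\le g(q)\le d(x)\qquad(q\in H_x). \tag{8}$$
Give the edge $uv$ the length $|g(u)-g(v)|+\eta$, and fix a vertex $r'\in H_r$.

Every vertex $v$ is joined to $r'$ by a path on which $g$ does not increase. This is clear if $g(v)=0$, since then $v\in H_r$. Otherwise take $x\in X_v$ with $d(x)=g(v)$, so that $g\le g(v)$ on $H_x$. Some bag contains points of a shortest path from $r$ to $x$ that are arbitrarily close to $x$ and distinct from it. Its vertex lies in $H_x$ and has $g<g(v)$. Walk in $H_x$ until $g$ first drops, and repeat. Consequently $d_{H'}(r',\cdot)\to g$ uniformly as $\eta\to0$.

We use the correspondence $\{(x,q):q\in H_x\}$. Let $q\in H_x$ and $q'\in H_y$. Lemma 2.5, applied to a shortest path $\gamma$ from $x$ to $y$, gives a path from $q$ to $q'$ whose successive parts lie in $H_{\gamma(t_0)},\dots,H_{\gamma(t_m)}$. By Lemma 3.3 and (8),
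$$d_{H'}(q,q')\le d_X(x,y)+2\varphi K+o(1),$$
uniformly as $\eta\to0$.

Conversely, break a shortest path from $q$ to $q'$ at the vertices, obtaining $q=q_0,\dots,q_k=q'$. Choose $x_i$ so that its $i$-th segment lies in $H_{x_i}$, and put $x_0=x$ and $x_{k+1}=y$. Since $q_i\in H_{x_i}\cap H_{x_{i+1}}$, the points $x_i$ and $x_{i+1}$ share a bag. Travel between them along a shortest path with $h=g(q_i)+K/2$. Adjust $h$ monotonically while waiting at each $x_i$, starting from $d(x)$ and ending at $d(y)$.

By (8) this is a $K$-route, and its variation is at most $d_{H'}(q,q')+K$. Lemma 3.8 yields
$$d_X(x,y)\le d_{H'}(q,q')+(36\varphi-23)K .$$
It remains to take $\eta$ small. ∎

## 5 Discussion

The fan number determines, within universal factors, the worst-case accuracy of the Reeb graph for each topological type of network. This holds whether closeness to the network is measured by the Gromov–Hausdorff distance or by the width.

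Several questions remain. We have not determined the exact value of $c(H)$, and the numerical constants in Theorems 3.5, 4.1 and 4.2 are not optimized. Our lower bounds concern Reeb graphs, so they do not show that the linear dependence in Theorem 4.2 is necessary. Finally, it would be interesting to know how much the error can be reduced by combining several base points, as proposed in [5].
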